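# UNIFORM CONVERGENCE IN PROBABILITY ON A COMPACT SET: A PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consistency arguments in econometrics often require that a random criterion function approach its population counterpart uniformly in the parameter. Newey (1989, Theorem 1) determined when this happens. If the parameter set is compact and the population functions are equicontinuous, then uniform convergence in probability is equivalent to pointwise convergence in probability together with uniform stochastic equicontinuity.

This paper gives a simpler proof of that theorem, in both directions and for an arbitrary compact topological space. The proof rests on one observation. Near a fixed parameter value, the estimation error and the increment of the random function differ by a quantity that involves the data only through that one value. Pointwise convergence and equicontinuity make this quantity small. A bound on the error is therefore a bound on the increment, and conversely, and these are the two halves of the theorem.

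In Newey (1989) the two halves have separate proofs, one direct and one by contraposition. The shortest earlier argument known to me is that of Andrews (1992), also found in Davidson (1994). It treats centered functions on a metric space and uses one estimate for each direction. A third estimate is needed to reach Newey's statement. Here one inequality replaces all three, and no metric or modulus of continuity is used. The earlier proofs are already elementary, so the gain is one of economy. The passage from neighborhoods to the whole set by a finite cover is the classical Arzelà–Ascoli device, which both authors use, and no novelty is claimed for it.

Section 2 states the theorem and explains the proof. Section 3 relates it to other forms of stochastic equicontinuity. Section 4 gives two examples showing that the finite covering property is indispensable.

## 2. Uniform Convergence in Probability on a Compact Set

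Let $\Theta$ be a nonempty topological space. For each sample size $n$, let $\hat Q_n(\theta)$ be a real random function on $\Theta$ and $\overline Q_n(\theta)$ a nonrandom one. Define the *error* and the *increment* by

$$R_n(\theta')=\hat Q_n(\theta')-\overline Q_n(\theta'),\qquad D_n(\theta',\theta)=\hat Q_n(\theta')-\hat Q_n(\theta).$$

The property to be characterized is

$$M_n:=\sup_{\theta\in\Theta}|R_n(\theta)|=o_p(1).\tag{2.1}$$

The sequence $\overline Q_n$ is *equicontinuous* if, for each $\varepsilon>0$, each $\theta$ has an open neighborhood on which $|\overline Q_n(\theta')-\overline Q_n(\theta)|\le\varepsilon$ for all $n$.

A statement holds *with probability approaching one* (w.p.a.1) if it is true on events whose probabilities tend to one. Finitely many statements that each hold w.p.a.1 hold jointly w.p.a.1.

Newey takes $\hat Q_n$ to be continuous for reasons of measurability. Continuity is not needed here, provided $\operatorname{Prob}(M_n>\delta)$ is read as an outer probability when $M_n$ is not measurable. For measurable suprema all the definitions are the usual ones.

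The three conditions are those of Newey (1989).

**Assumption 1:** (Compactness) Every open cover of $\Theta$ has a finite subcover.

**Assumption 2:** (Pointwise Convergence) $R_n(\theta)=o_p(1)$ at every $\theta\in\Theta$.

**Assumption 3:** (Uniform Stochastic Equicontinuity) To each $\varepsilon>0$ there correspond random variables $\Delta_n(\varepsilon)$, not depending on $\theta$, and open sets $\mathcal N(\theta,\varepsilon)\ni\theta$, such that $\limsup_{n}\operatorname{Prob}(|\Delta_n(\varepsilon)|>\varepsilon)<\varepsilon$ and, for each $\theta$,

$$\sup_{\theta'\in\mathcal N(\theta,\varepsilon)}|D_n(\theta',\theta)|\le\Delta_n(\varepsilon)\quad\text{w.p.a.1}.\tag{2.2}$$

**Theorem 1** (Newey, 1989): *Let Assumption 1 hold and let $\overline Q_n$ be equicontinuous. Then (2.1) is equivalent to Assumptions 2 and 3 taken together.*

The Appendix contains the proof, which starts from the identity

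$$R_n(\theta')-D_n(\theta',\theta)=\hat Q_n(\theta)-\overline Q_n(\theta').\tag{2.3}$$

The term $\hat Q_n(\theta')$, which is both random and varying with $\theta'$, has cancelled. On the right, the random term has a fixed argument and the varying term is nonrandom. The right side can thus be made uniformly small near $\theta$ without using either (2.1) or Assumption 3. This is why the same bound serves both directions.

By comparison, Newey's proof of sufficiency bounds the error by three terms, takes a maximum of $o_p(1)$ remainders, and splits a tail probability three ways. His proof of necessity negates Assumption 3, chooses a new neighborhood, and makes a second estimate and a second split. The present proof keeps his finite cover, and his choice $\Delta_n(\varepsilon)=\varepsilon$ for necessity, and replaces the other steps by the bound on (2.3).

## 3. Other Forms of Stochastic Equicontinuity

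The journal version, Newey (1991), uses a condition with two tolerances in which the bound on the increments holds surely. The same inequality handles a condition of that form.

**Corollary 3.1:** *Let Assumption 1 hold, let $\overline Q_n$ be equicontinuous, and let each $M_n$ be finite and measurable. Then (2.1) is equivalent to Assumption 2 together with the following condition. For all $\varepsilon,\eta>0$ there are random variables $\Delta_n$, an integer $n_0$, and open sets $\mathcal N(\theta)\ni\theta$ such that, for $n\ge n_0$,*

$$\operatorname{Prob}(|\Delta_n|>\varepsilon)<\eta,\qquad \sup_{\theta'\in\mathcal N(\theta)}|D_n(\theta',\theta)|\le\Delta_n\ \text{ for every }\theta\text{ and every outcome}.$$

Andrews (1992, Theorem 1) and Davidson (1994, Theorem 21.9) assume a metric $d$ and place the equicontinuity condition on the modulus of the centered function,

$$w_n(r)=\sup_{d(\theta,\theta')<r}|R_n(\theta')-R_n(\theta)|.$$

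Given a finite $r$-net $\theta_1,\dots,\theta_J$, sufficiency and necessity follow respectively from

$$M_n\le\max_{j\le J}|R_n(\theta_j)|+w_n(r),\qquad w_n(r)\le2M_n.$$

The net argument also appears in later extensions, such as Christgau, Petersen and Hansen (2022, Appendix B). Pötscher and Prucha (1994) give a systematic comparison of the equicontinuity concepts.

To obtain Theorem 1 along these lines, one must replace the metric by open neighborhoods. One must also transfer stochastic equicontinuity from $\hat Q_n$ to $R_n$ and back, which takes a third estimate. The increments of $R_n$ are only an intermediate object in that argument, and (2.3) bypasses them. Andrews's results do, however, cover totally bounded sets and almost sure convergence, which are not treated here.

## 4. Examples

Apart from the bound on (2.3), the only substantive step of the proof is the choice of a finite subcover. The examples concern whether a weaker property of $\Theta$ would do. In both, $\overline Q_n=0$ and each $\theta$ has an open neighborhood on which $\hat Q_n$ vanishes w.p.a.1. Assumptions 2 and 3 therefore hold with $\Delta_n(\varepsilon)=0$. Yet $M_n=1$ for every $n$ and every outcome. The constructions use standard zero–one measures.

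The first example shows that Theorem 1, in the present form without continuity, fails on every noncompact space. Take an open cover of $\Theta$ with no finite subcover.

If it has a countable subcover $U_1,U_2,\dots$, let $\hat Q_n$ be the indicator of the nonempty set $\Theta\setminus(U_1\cup\dots\cup U_n)$. This function vanishes on $U_k$ once $n\ge k$.

Otherwise, call a subset of $\Theta$ null if countably many members of the cover suffice to cover it. Countable unions of null sets are null, and $\Theta$ is not null. Giving null sets probability zero and their complements probability one thus makes $\Theta$ a probability space. For the outcome $\omega$ put $\hat Q_n(\theta)=1(\theta=\omega)$. On any member $U$ of the cover this function vanishes unless $\omega\in U$, an event of probability zero.

The second example concerns subsequences. The nonrandom version of sufficiency can be proved by extracting a convergent subsequence from points where the error is large. For random functions, even continuous ones, sequential compactness is not enough.

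Let $\Theta$ be the set of countable ordinals with the order topology, which is sequentially compact. Draw $\omega\in\Theta$ from the measure that gives countable sets probability zero and their complements probability one. Put $\hat Q_n(\theta)=1(\theta>\omega)$. This function is continuous, because $\{\theta>\omega\}=\{\theta\ge\omega+1\}$ is both open and closed. On the open set $[0,\theta]$ it vanishes unless $\omega<\theta$, an event of probability zero. But $\hat Q_n(\omega+1)=1$.

## Appendix

**Proof of Theorem 1:** Since (2.1) implies Assumption 2, that assumption is in force in both directions. Fix $\varepsilon>0$. By equicontinuity, each $\theta$ has an open neighborhood $U(\theta)$ on which every $\overline Q_n$ is within $\varepsilon/2$ of $\overline Q_n(\theta)$. For each $\theta$, (2.3) and Assumption 2 then give

$$\sup_{\theta'\in U(\theta)}|R_n(\theta')-D_n(\theta',\theta)|\le|R_n(\theta)|+\varepsilon/2\le\varepsilon\quad\text{w.p.a.1}.\tag{A.1}$$

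Suppose (2.1) holds. Then $M_n\le\varepsilon$ w.p.a.1, so by (A.1), $|D_n(\cdot,\theta)|\le2\varepsilon$ throughout $U(\theta)$ w.p.a.1. This is Assumption 3, with $\Delta_n(2\varepsilon)=2\varepsilon$ and $\mathcal N(\theta,2\varepsilon)=U(\theta)$.

Suppose Assumption 3 holds. By (2.2) and (A.1), $|R_n|\le\Delta_n(\varepsilon)+\varepsilon$ throughout $U(\theta)\cap\mathcal N(\theta,\varepsilon)$ w.p.a.1. Finitely many of these open sets cover $\Theta$, so $M_n\le\Delta_n(\varepsilon)+\varepsilon$ w.p.a.1. Hence $\limsup_n\operatorname{Prob}(M_n>\delta)<\varepsilon$ whenever $\delta\ge2\varepsilon$. Letting $\varepsilon\downarrow0$ with $\delta>0$ fixed gives (2.1). ∎

**Proof of Corollary 3.1:** The stated condition with $\eta=\varepsilon/2$ implies Assumption 3, so sufficiency follows from Theorem 1.

Conversely, suppose (2.1) holds, and with it Assumption 2. The first inequality in (A.1) is valid for every $n$ and every outcome. It gives $|D_n(\cdot,\theta)|\le2M_n+\varepsilon/2$ on $U(\theta)$. Take $\mathcal N(\theta)=U(\theta)$ and $\Delta_n=2M_n+\varepsilon/2$. Then $\operatorname{Prob}(|\Delta_n|>\varepsilon)=\operatorname{Prob}(M_n>\varepsilon/4)$, which is less than $\eta$ for all large $n$. ∎
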